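# The Price of Exact Uncertainty Quantification for Kernel Methods under Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient perturbation gives confidence regions for kernel models whose coverage probability is exactly the prescribed one, provided the noise has a known symmetry. We determine how far this guarantee extends when the symmetry may fail at $s$ unknown observations. The answer is a sharp finite-sample threshold. Let $D$ be the sum of the squared Hellinger distances between the residuals of a candidate model and their reflections. If $\sqrt D$ is below $\sqrt s$ by a large constant, every exact region covers the candidate essentially as often as the true model, even on data without outliers. If it is above $\sqrt s$ by a large constant, a suitable exact region excludes the candidate with high probability. For kernel ridge regression our construction runs in polynomial time and, under Gaussian noise of variance $v^2$, attains the optimal radius $v\sqrt{2s/n}$, constant included. Conservative regions can be much smaller. For the Gaussian kernel and $s=\sqrt n$, exact regions need radius of order $n^{-1/4}$, while a conservative region achieves $n^{-1/2}$ up to logarithms.

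## 1 Introduction

Kernel estimates are often computed from data about whose noise little is known. Csáji and Kis (2019) showed that a known symmetry of the noise suffices to quantify their uncertainty. Extending the Sign-Perturbed Sums (SPS) method (Csáji et al. 2015), they perturb the residuals in the gradient of the objective and obtain regions for the noise-free, or *ideal*, representation of the target function. These regions are *exact*: their coverage probability equals the nominal level. An *honest* region only has to reach that level, and may be conservative.

The method needs to know which transformations preserve the law of the noise. A few faulty measurements at unknown positions remove this knowledge. It is natural to ask whether exactness survives, and whether it is still preferable to honesty.

Here we answer both questions for noise that is symmetric apart from $s$ outliers. We prove a *lower bound* for all exact regions, which persists even if the law of the regular noise terms is known. We then give a *construction* with the same threshold for every sample size and every law of independent outputs. It can also be applied to gradient perturbation regions with any objective. For kernel ridge regression (KRR) we obtain the optimal radius of an exact region, and show that honest regions can be polynomially smaller.

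The size of SPS regions was bounded, under full symmetry, by Szentpéteri and Csáji (2024, 2026). Carè et al. (2016) studied the robustness of SPS to asymmetric noise. Robust confidence sets go back to Huber (1968), and Diakonikolas et al. (2026) study the cost of not knowing the amount of contamination. These robust sets are only required to be honest. In our setting the bound $s$ is known and the cost comes from exactness. We are not aware of an earlier separation of this kind.

Our arguments are closest to work on the discrete cube. As a function of the residual signs, the inclusion probability of an exact region is *correlation immune*, or *resilient* (Siegenthaler 1984; Chor et al. 1985). Dachman-Soled et al. (2015) obtain bounded resilient functions by duality and hypercontractivity. For identically distributed signs, our threshold corresponds to the leading term of Tietäväinen's (1990) covering radius bound. Bazzi (2017) showed that this bound is tight up to a constant factor for $s$-wise independent distributions with $s\le n^{1/3}/\log^2 n$. We need the sharp constant, arbitrary residual laws and an efficient algorithm. Our use of complex analysis is inspired by Mhaskar and Saff (1985); for related methods on the cube, see Eskenazis and Ivanisvili (2020).

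## 2 Preliminaries

Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$. We observe $y_i=f_*(x_i)+\varepsilon_i$ for $i=1,\dots,n$. The Gram matrix is $K=[k(x_i,x_j)]$. A coefficient vector $\alpha\in\mathbb R^n$ defines the model $f_\alpha=\sum_i\alpha_ik(\cdot,x_i)$, with squared norm $\alpha^{\rm T}K\alpha$ and residual vector
$$r=r(\alpha)=y-K\alpha .$$
The *ideal coefficient vector* $\alpha^*$ solves $K\alpha^*=(f_*(x_i))_{i\le n}$, so $r(\alpha^*)=\varepsilon$. If $f_*\in\mathcal H$, then $f_{\alpha^*}$ is an orthogonal projection of $f_*$, and hence $\|f_{\alpha^*}\|_{\mathcal H}\le\|f_*\|_{\mathcal H}$.

A *region* is a subset of $\mathbb R^n$ built from $y$ and independent auxiliary randomness, such that the inclusion of each $\alpha$ is an event. The gradient perturbation region compares the weighted norm of the gradient at $\alpha$ with $m-1$ versions in which the residual signs are randomized. It excludes $\alpha$ if the original is among the $q$ largest. For noise that is invariant under sign changes, it covers $\alpha^*$ with probability $1-q/m$ (Csáji and Kis 2019, Theorem 2).

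We write $|r|$ for the vector of absolute values, $\odot$ for the entrywise product, and $r_T$ for $r$ with the entries outside $T$ set to zero. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. A function on $\{-1,1\}^n$ has *degree at most $s$* if it is a linear combination of the monomials $\prod_{i\in T}\sigma_i$ with $|T|\le s$. Every function of at most $s$ coordinates has this property.

## 3 Confidence Regions under Outliers

### 3.1 Main Assumptions

**Assumption 1.** *The inputs are fixed and $K$ is positive definite.*

**Assumption 2.** *There is a set $S$ with $|S|\le s$ such that the law of $\varepsilon$ is invariant under sign changes of the coordinates outside $S$.*

The integer $s$ is known, while $S$ is fixed but unknown. The main example is independent noise whose terms are symmetric outside $S$ and arbitrary on $S$.

**Definition 1.** A region $A$ is *$s$-exact* at level $p$ if $\mathbb P(\alpha^*\in A)=p$ for every $\alpha^*$ and every noise satisfying Assumption 2. It is *$s$-honest* if this probability is always at least $p$.

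Gradient perturbation regions are $0$-exact. Assumption 1 is in force throughout, and from now on $s\ge1$.

### 3.2 A Lower Bound for Exact Regions

Suppose that the outputs are independent, with arbitrary laws. For a given $\alpha$, let $q_i$ be the density of $r_i(\alpha)$ with respect to a symmetric dominating measure $\mu_i$. The *Hellinger asymmetry* of $\alpha$ is
$$D(\alpha)=\sum_{i=1}^n d_i,\qquad d_i=1-\int\sqrt{q_i(t)\,q_i(-t)}\,d\mu_i(t).$$
Thus $d_i$ is the squared Hellinger distance between $r_i$ and $-r_i$.

**Theorem 1.** *Let $A$ be $s$-exact at level $p$, and let the outputs be independent. Every $\alpha$ with $D=D(\alpha)\le s$ satisfies*
$$\big|\,\mathbb P(\alpha\in A)-p\,\big|\le\exp\Big(-\tfrac12\big(\sqrt s-\sqrt D\big)^2\Big).\tag{1}$$

*Proof.* We approximate the law of the residuals by a signed combination of laws under which $\alpha$ is ideal. We may assume $D<s$.

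Let $\pi_i$ be the symmetric probability density with $\sqrt{\pi_i(t)}$ proportional to $\sqrt{q_i(t)}+\sqrt{q_i(-t)}$. In $L^2(\mu_i)$ we have $\langle\sqrt{q_i},\sqrt{\pi_i}\rangle^2=1-d_i/2$. Hence
$$\sqrt{q_i}=\sqrt{1-d_i/2}\,\sqrt{\pi_i}+\sqrt{d_i/2}\;e_i ,$$
where $e_i$ is a unit vector orthogonal to $\sqrt{\pi_i}$. The second term is omitted if $d_i=0$. Multiplying these identities gives the orthonormal expansion
$$\psi=\prod_i\sqrt{q_i}=\sum_Tc_Te_T,\qquad e_T=\prod_{i\in T}e_i\prod_{i\notin T}\sqrt{\pi_i}.$$
The weights $c_T^2$ form the law of a random set that contains each $i$ independently with probability $d_i/2$. Let $N$ be its size. Let $\psi_0$ be the part of the expansion with $|T|\le s/2$, normalized to unit length. This part is nonzero since $\mathbb EN<s/2$, and $\langle\psi,\psi_0\rangle^2=\mathbb P(N\le s/2)$.

Let $\chi(r)$ be the probability that $\alpha\in A$ given $y=K\alpha+r$. Apply exactness with ideal vector $\alpha$. It shows that $\chi-p$ integrates to zero against every product density whose $i$th factor is $\pi_i$ for all but $s$ indices. If $|T|,|T'|\le s/2$, then $e_Te_{T'}$ is a linear combination of such densities, as we see by splitting its factors in $T\cup T'$ into positive and negative parts. Therefore $\int\chi\psi_0^2=p$. Since $0\le\chi\le1$,
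$$\Big|\int\chi\psi^2-p\Big|\le\frac12\int|\psi^2-\psi_0^2|\le\frac12\|\psi-\psi_0\|\,\|\psi+\psi_0\|=\sqrt{\mathbb P(N>s/2)}.$$
The right side vanishes if $D=0$. Otherwise, Chernoff's bound gives
$$\mathbb P(N>s/2)\le\exp\big(-\tfrac12[\,s\log(s/D)-s+D\,]\big).$$
It remains to use $x\log x-x+1\ge2(\sqrt x-1)^2$ at $x=s/D\ge1$. Both sides vanish at $x=1$, and their derivatives satisfy $\log x\ge2(1-x^{-1/2})$. ∎

The data in Theorem 1 need not contain any outlier. The loss is caused by having to remain exact in case they did.

### 3.3 Scope of the Bound

Knowing the noise distribution does not remove the obstruction.

**Corollary 1.** *Let $\pi$ be a density with finite Fisher information $J=4\int((\sqrt\pi)')^2$. Suppose that $A$ has coverage exactly $p$ whenever the noise terms are independent and all but at most $s$ of them have density $\pi$. If the noise is i.i.d. with density $\pi$, then (1) holds with*
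$$D=\tfrac12J\,\|K(\alpha-\alpha^*)\|^2,$$
*provided this is at most $s$.*

*Proof.* Repeat the proof with $\pi_i=\pi$ and $d_i=2(1-\langle\sqrt{q_i},\sqrt\pi\rangle^2)$. Here $q_i$ is $\pi$ shifted by $\delta_i=[K(\alpha^*-\alpha)]_i$. Thus $d_i\le2\|\sqrt{q_i}-\sqrt\pi\|^2\le J\delta_i^2/2$. ∎

In particular, the bound applies to regions that are exact for *exchangeable* noise with $s$ outliers.

These results concern exactness itself, and a fixed tolerance is much cheaper. Indeed, take an honest region of level $1-\eta$ and replace it by the empty set with probability $1-p$. Its coverage is then within $\eta$ of $p$.

For small tolerances the obstruction returns. If the coverage is always within $\eta$ of $p$, then for every integer $j$ with $D\le j\le s$, (1) holds with $j$ in place of $s$ and the extra term $\eta(n+1)^{j/2}$. To see this, note that $\|e_Te_{T'}\|_1\le1$, so $|\int(\chi-p)e_Te_{T'}|\le\eta$. Then apply the Cauchy–Schwarz inequality to the at most $(n+1)^{j/2}$ coefficients of $\psi_0$.

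## 4 Non-Asymptotic Construction

We now build $s$-exact regions by removing points from a given region. Throughout, $p\in[1/2,1)$.

### 4.1 Complex Sign Perturbations

Fix $\rho\in(0,1)$ and put
$$w(\theta)=\frac{1+\theta}{1+\rho^2\theta},\qquad\theta\in[-1,1].$$
Borrowing the language of testing by betting (Shafer 2021), we call a sequence of functions $\theta_i=\theta_i(\sigma_1,\dots,\sigma_{i-1})\in[-1,1]$ a *strategy*. Its *wealth* at $\sigma\in\{-1,1\}^n$ is
$$W(\sigma)=\rho^s\prod_{i=1}^nw(\theta_i\sigma_i).$$

To each strategy we attach a random perturbation of the signs. For $\theta\in[0,1]$, let
$$a=\rho\,w(\theta),\qquad b=\rho\,w(-\theta),\qquad c=(1-b\rho)(1-b/\rho).$$
Then $0\le b\le\rho\le a<1$ and $c\ge0$. Write $B_t(z)=(t-z)/(1-tz)$, which has modulus one on the unit circle. Define a matrix, with rows and columns indexed by $+1,-1$, by
$$\Gamma_{\theta,z}=\begin{pmatrix}\dfrac{B_a(z)}{B_\rho(z)}&\dfrac{-cz}{(1-bz)^2B_\rho(z)}\\[3mm]0&\dfrac{b\,(1-\rho z)^2}{\rho\,(1-bz)^2}\end{pmatrix}.$$
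For $\theta<0$, take $\Gamma_{-\theta,z}$ and exchange the labels $+1$ and $-1$ in both rows and columns. These matrices have three properties.

1. *For $|z|=1$, the moduli in each column sum to one.* This follows from $c+(b/\rho)|1-\rho z|^2=|1-bz|^2$.
2. *On the closed unit disc, the entries are holomorphic apart from at most a simple pole at $\rho$, and the row sums are holomorphic.* The poles cancel because $B_a(\rho)=\rho\theta=c\rho/(1-b\rho)^2$.
3. *At $z=0$, the matrix is diagonal with entries $w(\theta)$ and $w(-\theta)$.*

For sign vectors $\sigma,\tau$, let
$$\mathbf\Gamma_z(\sigma,\tau)=B_\rho(z)^s\prod_{i=1}^n\Gamma_{\theta_i,z}(\sigma_i,\tau_i),\qquad\theta_i=\theta_i(\sigma_1,\dots,\sigma_{i-1}).$$

The *perturbation* of $\tau$ is generated as follows. Draw $z$ uniformly from the unit circle. Then draw $\sigma_1,\dots,\sigma_n$ in order, choosing $\sigma_i$ with probabilities $|\Gamma_{\theta_i,z}(\cdot,\tau_i)|$. This is possible by property 1, and $\sigma$ is obtained with probability $|\mathbf\Gamma_z(\sigma,\tau)|$. Return $\sigma$ and the weight
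$$\omega=\operatorname{Re}\mathbf\Gamma_z(\sigma,\tau)\,/\,|\mathbf\Gamma_z(\sigma,\tau)|\in[-1,1].$$

**Lemma 1.** *Let $\tau$ be uniform on $\{-1,1\}^n$ and let $(\sigma,\omega)$ be its perturbation. For every real $P$ of degree at most $s$ and every real function $g$,*
$$\mathbb E[P(\tau)\,\omega\,g(\sigma)]=\mathbb E[P(\tau)\,W(\tau)\,g(\tau)].$$

*Proof.* The left side equals $2^{-n}\sum_\sigma g(\sigma)\operatorname{Re}\mathbb E_zF_\sigma(z)$, where
$$F_\sigma(z)=\sum_\tau\mathbf\Gamma_z(\sigma,\tau)P(\tau).$$
Fix $\sigma$, which fixes all the $\theta_i$. For a monomial $P=\prod_{i\in T}\tau_i$, the sum over $\tau$ factorizes. The factors with $i\notin T$ are row sums, so they are holomorphic. There are at most $s$ other factors, each with at most a simple pole at $\rho$, and $B_\rho^s$ cancels these poles.

By linearity, $F_\sigma$ is holomorphic on the closed disc for every $P$ of degree at most $s$. The mean value property and property 3 give $\mathbb E_zF_\sigma(z)=F_\sigma(0)=W(\sigma)P(\sigma)$. ∎

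### 4.2 Exact Confidence

Let $C$ be a region. For given $\alpha$ and $|r|$, let $\varphi(\sigma)$ be the probability that $\alpha\notin C$ when $y=K\alpha+\sigma\odot|r|$. Suppose that we can choose $\rho$ and a strategy, depending on $\alpha$ and measurably on $|r|$, such that
$$\varphi(\sigma)\le(1-p)\,W(\sigma)\qquad\text{for all }\sigma.\tag{2}$$
Put $g=\varphi/W\in[0,1-p]$, with $0/0=0$.

Let $\sigma^0$ be the sign vector of $r$, using fair coins for zero residuals. For $j\ge1$, let $(\sigma^j,\omega_j)$ be a fresh perturbation of $\sigma^{j-1}$. With $U$ uniform on $[0,1]$, define
$$V(\alpha)=p\sum_{j=0}^\infty\ \prod_{l=1}^j\omega_l\,g(\sigma^l),\qquad A=\{\alpha\in C:\ U\le V(\alpha)\}.\tag{3}$$
The new random variables are drawn independently of the data and of the randomization of $C$. The same random seeds can serve for all $\alpha$. The series is an instance of the von Neumann–Ulam scheme for linear equations (Forsythe and Leibler 1950).

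**Theorem 2.** *Under (2), the region $A\subseteq C$ is $s$-exact at level $p$. Deciding whether $\alpha\in A$ takes at most two perturbations in expectation.*

*Proof.* The terms of $V$ after the $j$th have total modulus at most $(1-p)^{j+1}$. In particular, $0\le2p-1\le V\le1$. The comparison with $U$ is still undecided after $j$ perturbations with probability at most $2(1-p)^{j+1}$. These bounds sum to $2(1-p)/p\le2$.

Fix $\alpha$ and $|r|$, and let $\bar V(\tau)=\mathbb E[V\mid\sigma^0=\tau]$. By the Markov property,
$$\bar V(\tau)=p+\mathbb E[\,\omega_1g(\sigma^1)\bar V(\sigma^1)\mid\sigma^0=\tau\,].$$
Multiply by a function $P$ of degree at most $s$ and average over uniform $\tau$. Lemma 1, applied to $g\bar V$, gives $\mathbb E[P\bar V]=p\,\mathbb EP+\mathbb E[P\varphi\bar V]$. Equivalently,
$$\mathbb E[P\,(1-\varphi)\bar V]=p\,\mathbb EP.\tag{4}$$
Note that $(1-\varphi)\bar V$ is the probability that $\alpha\in A$, given $|r|$ and $\sigma^0$.

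Now let $\alpha=\alpha^*$. By Assumption 2, the conditional law of $\sigma^0$ given $|r|$ is invariant under sign changes outside $S$. Its density with respect to the uniform law thus depends on at most $s$ coordinates. Taking this density as $P$ in (4) gives $\mathbb P(\alpha^*\in A\mid|r|)=p$. ∎

### 4.3 Sharpness of the Threshold

**Theorem 3.** *For every law of independent outputs there is an $s$-exact region $A$ of level $p$ such that, under this law, every $\alpha$ with $D=D(\alpha)>s$ satisfies*
$$\mathbb P(\alpha\in A)\le\frac1{1-p}\exp\Big(-\tfrac12\big(\sqrt D-\sqrt s\big)^2\Big).$$

*Proof.* Let $C$ always contain the vectors with $D(\alpha)\le s$; for these, (2) is trivial. For any other $\alpha$, take $\rho^2=s/D$ and $\theta_i=\vartheta_i(|r_i|)$, where
$$\vartheta_i(t)=\frac{\sqrt{q_i(t)}-\sqrt{q_i(-t)}}{\sqrt{q_i(t)}+\sqrt{q_i(-t)}}$$
and $0/0=0$. Since $\vartheta_i$ is odd, the wealth at the observed signs is $W=\rho^s\prod_iw(\vartheta_i(r_i))$. Include $\alpha$ in $C$ if and only if $W<1/(1-p)$. Then (2) holds, and Theorem 2 gives an $s$-exact region $A\subseteq C$.

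Almost surely,
$$\frac1{w(\vartheta_i(r_i))}=\frac{1+\rho^2}2+\frac{1-\rho^2}2\sqrt{\frac{q_i(-r_i)}{q_i(r_i)}},$$
which has expectation $1-(1-\rho^2)d_i/2$. By independence and Markov's inequality,
$$(1-p)\,\mathbb P(\alpha\in C)\le\mathbb E[1/W]\le\rho^{-s}e^{-(1-\rho^2)D/2}=e^{-[D-s-s\log(D/s)]/2}.$$
The claim follows from $\log(D/s)\le2(\sqrt{D/s}-1)$. ∎

Theorems 1 and 3 locate the transition at $\sqrt D=\sqrt s+O(1)$, uniformly in $n$, $s$ and the output laws. The region of Theorem 3 is exact for all noises satisfying Assumption 2, but its power is tuned to one law. The regions below need no such knowledge.

### 4.4 Arbitrary Objectives

From now on, $p$ is fixed and
$$u=(2s)^{-1/3},\qquad\rho^2=\frac{1-u}{1+u},\qquad\ell=\frac{s\operatorname{artanh}u-\log(1-p)}u=s+O(s^{1/3}).$$

**Lemma 2.** *Let $X_0=1,X_1,\dots,X_n$ be a nonnegative supermartingale in the natural filtration of uniform signs. If $\varphi\le e^{-\ell}X_n$, then (2) holds for a strategy whose $\theta_i$ is computed from the two possible values of $X_i$.*

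*Proof.* We first show that
$$w(\theta)^{1/u}+w(-\theta)^{1/u}\ge2.\tag{5}$$
Equality holds at $\theta=0$. The derivative of $w^{1/u}$ is a positive constant times $(1+\theta)^{1/u-1}(1+\rho^2\theta)^{-1/u-1}$. For $0\le\theta<1$, this is at least its value at $-\theta$ if and only if $\rho^2\operatorname{artanh}\theta\ge\operatorname{artanh}(\rho^2\theta)$. The latter holds by convexity, which proves (5).

Given the past, let $X^+$ and $X^-$ be the two possible values of $X_i$. If both vanish, take $\theta_i=0$. Otherwise choose $\theta_i$ so that $(w(\theta_i)^{1/u},w(-\theta_i)^{1/u})$ is proportional to $(X^+,X^-)$. The choice exists and is unique, since $w(\theta)/w(-\theta)$ increases from $0$ to $\infty$. It is found by solving a quadratic equation.

As $X^++X^-\le2X_{i-1}$, (5) gives $X_i\le X_{i-1}w(\theta_i\sigma_i)^{1/u}$. Consequently,
$$(1-p)W\ge(1-p)\rho^sX_n^u=(e^{-\ell}X_n)^u\ge\varphi^u\ge\varphi.\qquad∎$$

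**Corollary 2.** *Every $0$-honest region of level $1-e^{-\ell}$ contains an $s$-exact region of level $p$. This applies to sign-based gradient perturbation regions with $q/m\le e^{-\ell}$, for any objective and weighting matrix.*

*Proof.* Honesty for the noise $\sigma\odot|r|$, with $\sigma$ uniform, gives $\mathbb E\varphi\le e^{-\ell}$. Apply Lemma 2 with $X_i=e^\ell\,\mathbb E[\varphi\mid\sigma_1,\dots,\sigma_i]$ for $i\ge1$, and then Theorem 2. ∎

These conditional expectations can be expensive to compute. For KRR, we replace them by a closed form.

## 5 Applications to Kernel Ridge Regression

### 5.1 An Efficient Exact Region

KRR minimizes $\|y-K\alpha\|^2+\gamma\,\alpha^{\rm T}K\alpha$, where $\gamma>0$. Let
$$H=K(K+\gamma I)^{-1},\qquad h=\max_iH_{ii},\qquad M(x)=H^{1/2}\operatorname{diag}(x).$$
When the gradient is weighted by the inverse square root of the Hessian, the part containing the residuals is proportional to $H^{1/2}r$. We use this part to define
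$$C_\ell=\big\{\alpha:\ \|H^{1/2}r\|\le\|M(r)\|_F+\sqrt{2\ell}\,\|M(r)\|\big\}.$$

We check the hypothesis of Lemma 2 by Gaussian integration, as in Hsu et al. (2012). Let $M=M(|r|)$, with columns $M_j$. If $M=0$, then $\varphi=0$. Otherwise set
$$F=\|M\|_F,\qquad t=F+\sqrt{2\ell}\,\|M\|,\qquad\kappa=\frac{\sqrt{2\ell}}{t\,\|M\|}.$$
Then $1-\kappa\|M\|^2=F/t>0$, and $\varphi$ is the indicator of $\|M\sigma\|>t$. With $\xi\sim N(0,\kappa I)$, put
$$Y_i=\mathbb E_\xi\exp\Big(\sum_{j\le i}\sigma_j\,\xi^{\rm T}M_j+\frac12\sum_{j>i}(\xi^{\rm T}M_j)^2\Big).$$
This is a supermartingale because $\cosh x\le e^{x^2/2}$. Moreover, $\log Y_n=\kappa\|M\sigma\|^2/2$ and
$$\log Y_0=-\tfrac12\log\det(I-\kappa MM^{\rm T})\le\frac{\kappa F^2}{2(1-\kappa\|M\|^2)}=\frac{\kappa Ft}2.$$
Hence $\|M\sigma\|>t$ implies $\log(Y_n/Y_0)>\kappa t(t-F)/2=\ell$. Lemma 2 therefore applies with $X_i=Y_i/Y_0$.

Let $A_{\rm KRR}\subseteq C_\ell$ be the resulting region (3). It is $s$-exact for every $n$ and every $f_*$. Each $Y_i$ is a Gaussian integral with a closed form, so a membership test takes polynomially many real operations in expectation.

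### 5.2 The Optimal Radius

There are as many coefficients as observations, so we measure size among models of bounded norm. For a fixed $R$, let
$$\operatorname{rad}(A)=\sup\big\{n^{-1/2}\|K(\alpha-\alpha^*)\|:\ \alpha\in A,\ \|f_\alpha\|_{\mathcal H}\le R\big\},$$
with $\sup\emptyset=0$. The next two assumptions are used only to analyze this radius. The construction uses neither $R$ nor the noise level.

**Assumption 3.** *The kernel satisfies $k(x,x)=1$, and $\|f_*\|_{\mathcal H}<R$. As $n\to\infty$, we have $s\to\infty$, $\gamma+\operatorname{tr}H=o(s)$ and $sh\to0$.*

**Assumption 4.** *The noise terms outside $S$ are i.i.d., with a fixed symmetric law of variance $v^2>0$ and finite fourth moment. The outliers satisfy $\mathbb E\|\varepsilon_S\|^2=O(s)$.*

**Theorem 4.** *Let Assumption 3 hold.*

*(a) Under Assumption 4, $\operatorname{rad}(A_{\rm KRR})\le(1+o_{\mathbb P}(1))\,v\sqrt{2s/n}$.*

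*(b) Let the noise be i.i.d. with a fixed symmetric density of Fisher information $J<\infty$. For every $\eta\in(0,1)$, every sequence of $s$-exact regions of level $p$ satisfies*
$$\liminf_{n\to\infty}\ \mathbb P\Big(\operatorname{rad}(A)\ge(1-\eta)\sqrt{2s/(nJ)}\Big)\ge p.$$

*For Gaussian noise $J=1/v^2$, so the two bounds agree.*

*Proof.* (a) Let $\|f_\alpha\|_{\mathcal H}\le R$ and $\delta=K(\alpha^*-\alpha)$, so that $r=\delta+\varepsilon$. Since
$$\|\delta\|^2-\|H^{1/2}\delta\|^2=\gamma\,\delta^{\rm T}(K+\gamma I)^{-1}\delta\le\gamma\,\delta^{\rm T}K^{-1}\delta\le4\gamma R^2,$$
we have
$$\|\delta\|\le\|H^{1/2}r\|+\|H^{1/2}\varepsilon\|+2R\sqrt\gamma.\tag{6}$$
The columns of $H^{1/2}$ have norm at most $\sqrt h$. Hence, for every vector $x$ and every $T$ with $|T|\le s$,
$$\|M(x)\|\le\|M(x)\|_F\le\sqrt h\,\|x\|,\qquad\|H^{1/2}x_T\|\le\sqrt h\,\|x_T\|_1\le\sqrt{sh}\,\|x_T\|.\tag{7}$$

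Write $\varepsilon=\zeta+\varepsilon_S$. We have $\mathbb E\|H^{1/2}\zeta\|^2=\mathbb E\|M(\zeta)\|_F^2\le v^2\operatorname{tr}H$. Together with (7), this gives
$$\|H^{1/2}\varepsilon\|+\|M(\varepsilon)\|_F=O_{\mathbb P}\big(\sqrt{\operatorname{tr}H}+s\sqrt h\big)=o_{\mathbb P}(\sqrt s).\tag{8}$$
The matrix $M(\zeta)M(\zeta)^{\rm T}$ is a sum of independent rank-one terms, and its mean is at most $v^2H\preceq v^2I$. Its expected squared Frobenius distance from the mean is $O(\sum_iH_{ii}^2)=O(h\operatorname{tr}H)=o(1)$. Also, $\|M(\varepsilon_S)\|=o_{\mathbb P}(1)$ by (7). Thus $\|M(\varepsilon)\|\le v+o_{\mathbb P}(1)$.

For $\alpha\in C_\ell$, inserting these bounds into (6) yields
$$\|\delta\|\le v\sqrt{2\ell}+o_{\mathbb P}(\sqrt s)+(1+\sqrt{2\ell})\sqrt h\,\|\delta\|,$$
where the remainder does not depend on $\alpha$. Since $\ell/s\to1$ and $sh\to0$, (a) follows.

(b) Let $\lambda_1$ be the largest eigenvalue of $K$. From $H\succeq K/(\lambda_1+\gamma)$ we get $h\ge1/(\lambda_1+\gamma)$, so $\lambda_1/s\to\infty$. Choose $\alpha-\alpha^*$ along a top eigenvector, with $\|\delta\|=(1-\eta)\sqrt{2s/J}$. Then $\|f_\alpha-f_{\alpha^*}\|_{\mathcal H}=\|\delta\|/\sqrt{\lambda_1}\to0$, so eventually $\|f_\alpha\|_{\mathcal H}\le R$. By Corollary 1, $\mathbb P(\alpha\in A)\ge p-e^{-\eta^2s/2}$. ∎

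The theorem also shows that $\ell$ in Corollary 2 cannot be replaced by $cs$ for any fixed $c\in(0,1)$. By Section 5.1 and Markov's inequality, $C_{cs}$ is $0$-honest at level $1-e^{-cs}$. The proof of (a) bounds its radius by $(1+o_{\mathbb P}(1))\,v\sqrt{2cs/n}$. Applying (b) with Gaussian noise, we see that for large $n$ it contains no $s$-exact region of level $p$.

### 5.3 Comparison with Honest Regions

Consider the conservative region
$$A^\circ=\Big\{\alpha:\ \|H^{1/2}r\|\le\sqrt h\max_{|T|\le s}\|r_T\|_1+\frac{\|M(r)\|_F}{\sqrt{1-p}}\Big\}.$$

**Theorem 5.** *The region $A^\circ$ is $s$-honest at level $p$. Under Assumptions 3 and 4, with Gaussian noise outside $S$,*
$$\operatorname{rad}(A^\circ)=O_{\mathbb P}\bigg(\sqrt{\frac{\gamma+\operatorname{tr}H}n}+s\sqrt{\frac{h\log n}n}\bigg).$$

*Proof.* At $\alpha^*$, the first term in the definition of $A^\circ$ bounds $\|H^{1/2}\varepsilon_S\|$, by (7). Given $|\varepsilon|$, the signs outside $S$ are independent and uniform. So the conditional mean of $\|H^{1/2}\zeta\|^2$ is at most $\|M(\varepsilon)\|_F^2$, and Markov's inequality proves honesty.

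For the radius, $\max_i|\zeta_i|=O_{\mathbb P}(\sqrt{\log n})$ and $\|\varepsilon_S\|_1=O_{\mathbb P}(s)$ give
$$\max_{|T|\le s}\|r_T\|_1\le\sqrt s\,\|\delta\|+O_{\mathbb P}(s\sqrt{\log n}).$$
By (6)–(8), uniformly over $\alpha\in A^\circ$ with $\|f_\alpha\|_{\mathcal H}\le R$,
$$\|\delta\|\le o(1)\|\delta\|+O_{\mathbb P}\big(\sqrt{\gamma+\operatorname{tr}H}+s\sqrt{h\log n}\big).\qquad∎$$

We make the comparison explicit in the setting of the regression experiments of Csáji and Kis.

**Corollary 3.** *Take a Gaussian kernel of fixed bandwidth, equidistant inputs in a fixed interval, i.i.d. $N(0,v^2)$ noise and $\|f_*\|_{\mathcal H}<R$. Let $\log^2n=o(s)$ and $s=o(n/\log^2n)$. Then the optimal radius of $s$-exact regions, in the sense of Theorem 4, is $(1+o(1))\,v\sqrt{2s/n}$. In contrast, an $s$-honest region achieves*
$$O_{\mathbb P}\Big(\frac{\log n}{\sqrt n}+\frac{s\log^{3/2}n}n\Big).$$

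*Proof.* Take $\gamma=1$. Since $\operatorname{tr}H\le nh$, it suffices to show that $h=O(\log^2n/n)$.

Fix $i$, let $\beta$ be the $i$th column of $(K+I)^{-1}$, and let $f=f_\beta/\sqrt{H_{ii}}$. Then
$$f(x_i)^2=H_{ii},\qquad\sum_lf(x_l)^2+\|f\|_{\mathcal H}^2=1.$$
For bandwidth $b_0$, the reproducing property gives $|f^{(j)}|^2\le(2j-1)!!\,b_0^{-2j}\le2^jj!\,b_0^{-2j}$. Let $j=\lceil\log n\rceil$. By Taylor's theorem, for large $n$ there is a polynomial $Q$ of degree below $j$ within $1/n$ of $f$ on the interval. In particular, $\sum_lQ(x_l)^2\le4$.

By Markov's inequality for derivatives of polynomials, $|Q|\ge\frac12\max|Q|$ on a subinterval of relative length $1/(4j^2)$. This subinterval contains at least a constant times $n/j^2$ inputs. Hence $\max Q^2=O(j^2/n)$, and so $H_{ii}=O(j^2/n)$, uniformly in $i$. ∎

For $s=\lceil\sqrt n\rceil$, the optimal exact radius is asymptotically $\sqrt2\,v\,n^{-1/4}$, while the honest radius is $O_{\mathbb P}(n^{-1/2}\log^{3/2}n)$.

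## 6 Conclusions

Exact, distribution-free coverage of ideal representations remains possible when the symmetry of the noise fails at $s$ unknown observations. Its price is determined by the Hellinger asymmetry of the residuals: a model can be excluded essentially if and only if $D(\alpha)$ exceeds $s$. For KRR with Gaussian noise this gives the optimal radius $v\sqrt{2s/n}$, attained in polynomial time. Conservative regions can be polynomially smaller, so under outliers one has to choose between exact coverage and the smallest size.

Two questions remain open. For non-Gaussian noise, the bounds of Theorem 4 differ by the factor $v\sqrt J$, which a region that estimates the score function might remove. For exchangeable noise our lower bound applies, but a matching construction would need an analogue of Lemma 1 for permutations.

## References

Bazzi L (2017) On the tightness of Tietäväinen's bound for distributions with limited independence. arXiv:1707.00552

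Carè A, Csáji BCs, Campi MC (2016) Sign-Perturbed Sums (SPS) with asymmetric noise: robustness analysis and robustification techniques. In: IEEE Conference on Decision and Control

Chor B, Goldreich O, Håstad J, Friedman J, Rudich S, Smolensky R (1985) The bit extraction problem or t-resilient functions. In: IEEE Symposium on Foundations of Computer Science

Csáji BCs, Campi MC, Weyer E (2015) Sign-Perturbed Sums: a new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models. IEEE Transactions on Signal Processing 63

Csáji BCs, Kis KB (2019) Distribution-free uncertainty quantification for kernel methods by gradient perturbations. Machine Learning 108. arXiv:1812.09632

Dachman-Soled D, Feldman V, Tan LY, Wan A, Wimmer K (2015) Approximate resilience, monotonicity, and the complexity of agnostic learning. In: ACM-SIAM Symposium on Discrete Algorithms. arXiv:1405.5268

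Diakonikolas I, Gao C, Kane DM, Luo Y (2026) Adaptive robust confidence sets in high dimensions. arXiv:2610.15723

Eskenazis A, Ivanisvili P (2020) Polynomial inequalities on the Hamming cube. Probability Theory and Related Fields 178

Forsythe GE, Leibler RA (1950) Matrix inversion by a Monte Carlo method. Mathematical Tables and Other Aids to Computation 4

Hsu D, Kakade SM, Zhang T (2012) A tail inequality for quadratic forms of subgaussian random vectors. Electronic Communications in Probability 17

Huber PJ (1968) Robust confidence limits. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 10

Mhaskar HN, Saff EB (1985) Where does the sup norm of a weighted polynomial live? Constructive Approximation 1

Shafer G (2021) Testing by betting: a strategy for statistical and scientific communication. Journal of the Royal Statistical Society A 184

Siegenthaler T (1984) Correlation-immunity of nonlinear combining functions for cryptographic applications. IEEE Transactions on Information Theory 30

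Szentpéteri Sz, Csáji BCs (2024) Sample complexity of the Sign-Perturbed Sums method. arXiv:2409.01243

Szentpéteri Sz, Csáji BCs (2026) Distribution-free confidence ellipsoids for ridge regression with PAC bounds. arXiv:2601.13436

Tietäväinen A (1990) An upper bound on the covering radius as a function of the dual distance. IEEE Transactions on Information Theory 36
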